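# What an MM algorithm with component-specific kernels estimates: finite mixtures of least Fisher information

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine (2025) proposed a monotone smoothed likelihood algorithm for finite mixtures in which each component has its own kernel. We ask what this algorithm estimates. We take fixed, centered, light-tailed kernels, positive light-tailed densities with polynomially bounded scores, and nondegenerate initial weights. When the bandwidth $h$ tends to zero and the number of iterations is large compared with $h^{-2}$, the fit approaches the decompositions of the target density that minimize a sum of Fisher informations weighted by the kernel covariances. This holds at the population level and, for kernels with a Gaussian convolution factor, for samples with $nh^{d+2+\delta}\to\infty$ for some $\delta>0$. For linearly independent components, the algorithm is then consistent exactly when their square roots are ground states of Schrödinger operators with a common potential. No normal mixture with two different means has this property. For components that satisfy a weighted Poincaré inequality, some choice of kernels makes the limiting error vanish as the components move apart if and only if no two components have proportional Fisher information matrices. We construct such kernels.

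***Keywords—*** Finite density mixture, MM algorithm, smoothed likelihood, Fisher information, consistency

## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be drawn from a finite mixture
$$g(x)=\sum_{j=1}^m\lambda_jf_j(x),\tag{1}$$
where $m$ is known, the proportions are positive, and the components are not confined to a parametric family. If each $f_j$ is the product of its marginals and $d\ge3$, the model is identifiable under mild conditions [1, 12]. It can then be fitted by the MM algorithm of [15], which uses the nonlinear smoother of [8]. Copula dependence was added in [16] at the cost of monotonicity.

Levine [14] restored monotonicity by placing the copula in the smoothing kernel. Component $j$ receives its own kernel $K_j$, built from an initial estimate of $f_j$ and then held fixed. The components themselves are updated as unconstrained $d$-variate densities. The results of [14] concern descent and convergence of subsequences at a fixed bandwidth.

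We ask what this algorithm estimates. The existing statistical theory of smoothed likelihood does not say. Yu, Li and Qin [21] prove global convergence and consistency when the proportions are known and vary between observations. Du Roy de Chaumaray, Levine and Marbac [7] prove consistency and rates for mixtures of product densities. Both models are identifiable, and smoothing only contributes a bias. In [14], all decompositions of $g$ have the same unsmoothed likelihood, so the bias alone must choose among them. To our knowledge, its choice has not been identified.

Let $\Sigma_j$ be the covariance matrix of $K_j$, and let $J(p)=\int\nabla p\nabla p'/p$ be the Fisher information matrix of a nonnegative function $p$. Under the regularity conditions of Section 2, we obtain three results.

1. As $h\to0$, runs of $t\gg h^{-2}$ iterations from nondegenerate initial weights approach the minimizers of $\sum_j\operatorname{tr}\{\Sigma_jJ(p_j)\}$ subject to $\sum_jp_j=g$ (Theorem 3.1). The sample version requires a Gaussian factor in the kernels and $nh^{d+2+\delta}\to\infty$. This allows the usual bandwidth $h\asymp n^{-1/(d+4)}$.
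2. In this regime, linearly independent components are estimated consistently if and only if $\operatorname{div}(\Sigma_j\nabla\sqrt{f_j})/\sqrt{f_j}$ is the same for all $j$ (Theorem 4.2).
3. Under a weighted Poincaré inequality, there are kernels whose limiting error vanishes as the components move apart if and only if the matrices $J(f_j)$ are pairwise non-proportional (Theorem 4.3). Differences in location and overall scale are therefore never enough.

Several ideas come from elsewhere. With a common kernel, the iteration is the information bottleneck iteration [20] with parameter $\beta=1$, in the geometric form of [19]. Lemma 2.1 is the classical argument of Arimoto [2] and Csiszár and Tusnády [4]. Fisher information enters as in de Bruijn's identity [18], and it is also the roughness penalty of Good and Gaskins [10]. Variational limits were used to study spectral clustering in [9], and our compactness argument is in the spirit of [3]. Horn and Gottlieb [13] cluster with a Schrödinger potential computed from the whole density. Finally, Lemma 4.1(d) and the eigenvalue criterion of Lemma 4.4 parallel the selection of slow dispersal in population dynamics [6].

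Section 2 describes the algorithm, and Section 3 finds its limit. Section 4 compares that limit with the true mixture. Section 5 contains exact calculations, including one for the simulation design of [14]. Section 6 lists some open questions.

## 2 Algorithm

### 2.1 The iteration

We call a density $f$ *regular* if it is bounded and strictly positive, has finite moments of all orders, and $\log f$ is locally Lipschitz with
$$|\nabla\log f(x)|\le C(1+|x|)^r\quad\text{a.e.}$$
for some $C,r\ge0$. Translates and finite mixtures of regular densities are regular.

Throughout, $g$ is regular. Each kernel $K_j$ is a fixed bounded density with mean zero and $\int e^{c|z|}K_j(z)\,dz<\infty$ for some $c>0$. We write $K_{j,h}(z)=h^{-d}K_j(z/h)$. Bandwidth matrices equal to $h^2$ times a fixed matrix can be absorbed into the kernels. The nonlinear smoother is
$$\mathcal N_jf(x)=\exp\int K_j(z)\log f(x+hz)\,dz.$$

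Let $\mu$ be either $g\,dx$ or the empirical measure of the sample. By *weights* we mean nonnegative functions $w=(w_1,\dots,w_m)$ that sum to one. Put $e_j^{(t)}=\lambda_j^{(t)}f_j^{(t)}$. Starting from weights with $\log w_j^{(0)}\in L^1(\mu)$, the algorithm computes, for $t\ge1$,
$$e_j^{(t)}=K_{j,h}*(w_j^{(t-1)}\mu),\qquad w_j^{(t)}=\frac{\mathcal N_je_j^{(t)}}{\sum_k\mathcal N_ke_k^{(t)}}.\tag{2}$$
Up to a constant, its objective is $l(e)=-\int\log\sum_j\mathcal N_je_j\,d\mu$. The copula parameters in [14] are read off from $f_j^{(t)}$ and do not enter later iterations.

**Remark 1.** For even kernels, (2) is the update of [14, Lemma 2.1]. For other kernels, the Fubini step in the descent proof requires one of the two convolutions to use the reflected kernel, and we have written (2) accordingly. Translating $K_j$ then translates $f_j^{(t)}$ and leaves the weights unchanged, which is why we center the kernels. The step-by-step listings in [14] insert the new proportions before updating the densities. We analyze the update of the lemma.

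### 2.2 A comparison inequality

Let $\mathcal H(p)=-\int p\log p$. This is finite for bounded integrable $p\ge0$ with finite second moment. For weights $v$ and $w$, put $e_j^v=K_{j,h}*(v_j\mu)$ and
$$\Phi(v)=\sum_j\Big\{\mathcal H(e_j^v)+\int v_j\log v_j\,d\mu\Big\},\qquad D(v|w)=\sum_j\int v_j\log\frac{v_j}{w_j}\,d\mu.$$

**Lemma 2.1.** *For all weights $v$ and all $t\ge1$,*
$$t\{\Phi(w^{(t)})-\Phi(v)\}+D(v|w^{(t)})\le D(v|w^{(0)}).$$

*Proof.* Fubini's theorem and the log-sum inequality give
$$\int v_j\log\mathcal N_je_j^{(s)}\,d\mu=\int e_j^v\log e_j^{(s)},\qquad \int e_j^v\log\frac{e_j^v}{e_j^{(s)}}\le\int v_j\log\frac{v_j}{w_j^{(s-1)}}\,d\mu.$$
The functions $\mathcal N_je_j^{(s)}$ are bounded. Taking $v_j\equiv1$ therefore shows, by induction, that $\log\mathcal N_je_j^{(s)}$ and $\log w_j^{(s)}$ are integrable. For general $v$,
$$l(e^{(s)})+D(v|w^{(s)})=\sum_j\int v_j\log\frac{v_j}{\mathcal N_je_j^{(s)}}\,d\mu=\Phi(v)+\sum_j\int e_j^v\log\frac{e_j^v}{e_j^{(s)}}.$$
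The last sum is nonnegative, since $e^v$ and $e^{(s)}$ both have total mass one. Hence
$$\Phi(v)\le l(e^{(s)})+D(v|w^{(s)})\le\Phi(v)+D(v|w^{(s-1)}).\tag{3}$$
Taking $v=w^{(s)}$ on the left and $v=w^{(s-1)}$ on the right gives $\Phi(w^{(s)})\le l(e^{(s)})\le\Phi(w^{(s-1)})$. Now sum the right inequality of (3) over $s=1,\dots,t$. ∎

## 3 The limit of the densities generated by the algorithm

Write $|z|_j^2=z'\Sigma_jz$. For integrable $q\ge0$, define
$$I_j(q)=\tfrac12\operatorname{tr}\{\Sigma_jJ(q)\}=2\int|\nabla\sqrt q|_j^2,$$
with $I_j(q)=\infty$ if $\sqrt q$ is not in the Sobolev space $H^1(\mathbb R^d)$. This functional is homogeneous of degree one and lower semicontinuous in $L^1$. It is also subadditive, and hence convex, because
$$I_j(a)+I_j(b)-I_j(a+b)=\frac12\int_{\{ab>0\}}\frac{ab}{a+b}\Big|\frac{\nabla a}a-\frac{\nabla b}b\Big|_j^2\tag{4}$$
whenever $I_j(a)$ and $I_j(b)$ are finite.

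A *splitting* of $g$ is a vector $p=(p_1,\dots,p_m)$ of nonnegative functions with sum $g$. It is *regular* if each $p_j$ is a positive multiple of a regular density. We use the norm $\|p\|=\sum_j\|p_j\|_{L^1}$ and set
$$I(p)=\sum_jI_j(p_j).$$
Let $I^*$ be the infimum of $I$ over splittings, and let $\mathcal P(g)$ be the set of minimizers.

The infimum is finite, as $p_j=g/m$ shows. Along a minimizing sequence, the functions $\sqrt{p_j}$ are bounded in $H^1$ and dominated by $\sqrt g$, so they are precompact in $L^2$. Thus $\mathcal P(g)$ is nonempty and compact.

**Theorem 3.1.** *Let $h=h_n\to0$ and $t_n\ge1$, and assume one of the following.*

*(i) $\mu=g\,dx$.*

*(ii) $\mu$ is the empirical measure of $n$ independent draws from $g$, each $K_j$ is the convolution of a nondegenerate normal density with a probability measure, and $nh^{d+2+\delta}\to\infty$ for some $\delta>0$.*

*Then the following limits hold in probability.*

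*(a) If $t_nh^2\to\infty$ and $E\sum_j\int|\log w_j^{(0)}|\,d\mu$ is bounded in $n$, then*
$$\min_{p\in\mathcal P(g)}\|e^{(t_n)}-p\|\to0.$$

*(b) If $t_nh^2\to0$ and $w^{(0)}=p/g$ for a fixed regular splitting $p$, then $\|e^{(t_n)}-p\|\to0$.*

**Remark 2.** Part (b) says that a short run returns its starting point. Part (a) says that a long run is governed by $g$ and the kernel covariances. The initial weights in (a) may depend on the data. For instance, one may mix a $k$-means partition with a fixed positive share of uniform weights.

**Remark 3.** Gaussian kernel density estimates have the factor required in (ii). So does a kernel made from such marginals and a Farlie–Gumbel–Morgenstern (FGM) copula, the family used in the simulations of [14]. With $\bar u=1-u$, the FGM density is
$$(1+\rho)(uv+\bar u\bar v)+(1-\rho)(u\bar v+\bar uv).$$
The kernel is thus a mixture of product laws whose factors are laws of the maximum or minimum of two independent draws from a marginal. The average of the two Gaussian noise terms splits off from this maximum or minimum as an independent summand.

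The proof of the theorem combines three lemmas: a lower bound, a matching upper bound, and a bound on the sampling noise that holds for all weights at once.

**Lemma 3.2.** *Let $h=h_n\to0$. Let $k_n$ be centered densities with covariance matrices $S_n\to\Sigma_j$ and characteristic functions $\hat k_n$. Assume that, for some $c>0$,*
$$\sup_n\int e^{c|z|}k_n(z)\,dz<\infty,\qquad 1-|\hat k_n(\xi)|^2\ge c\min(|\xi|^2,1).$$
*Let $0\le q_n\le g_n$, where each $g_n$ is a bounded density with finite second moment and $g_n\to g$ in $L^1$. Put $\bar q_n=k_{n,h}*q_n$ and*
$$B_n=h^{-2}\{\mathcal H(\bar q_n)-\mathcal H(q_n)\}.$$
*Then $B_n\ge0$. If $B_n$ is bounded, there is a subsequence along which $q_n$ and $\bar q_n$ converge in $L^1$ to the same function $q$, and $I_j(q)\le\liminf B_n$ along it.*

*Proof.* We start from the identity
$$h^2B_n=\iint k_n(z)\,q_n(y-hz)\log\frac{q_n(y-hz)}{\bar q_n(y)}\,dz\,dy.\tag{5}$$
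Let $u_n=\sqrt{q_n}$, with unitary Fourier transform $\hat u_n$. We use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, and then the fact that the mean minimizes the mean squared deviation:
$$h^2B_n\ge\iint k_n(z)\{u_n(y-hz)-k_{n,h}*u_n(y)\}^2\,dz\,dy=\int|\hat u_n(\xi)|^2\{1-|\hat k_n(h\xi)|^2\}\,d\xi.$$
Therefore $B_n\ge0$ and
$$\int|\hat u_n(\xi)|^2\min(|\xi|^2,h^{-2})\,d\xi\le B_n/c.\tag{6}$$

Suppose $B_n$ is bounded. A bounded subset of $L^2$ is precompact if the functions and their Fourier transforms both have uniformly small $L^2$ tails [17]. These two conditions follow from $u_n^2\le g_n$ and from (6). Along a subsequence, then, $u_n\to u$ in $L^2$, and $u\in H^1$ by (6). It follows that $q_n\to q=u^2$ in $L^1$. Since $k_{n,h}$ is an approximate identity, $\bar q_n\to q$ as well.

It remains to obtain the sharp constant. Fix a smooth compactly supported vector field $b$. For probability measures $P,Q$ we have $\mathrm{KL}(P|Q)\ge E_P\psi-\log E_Qe^\psi$. For each $y$, apply this in (5) with $Q=k_n$, with $P$ proportional to $k_n(z)q_n(y-hz)$, and with $\psi(z)=hz'b(y)$. This gives
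$$h^2B_n\ge\iint k_n(z)q_n(x)\,hz'b(x+hz)\,dz\,dx-\int\bar q_n(y)\log\Big\{\int k_n(z)e^{hz'b(y)}dz\Big\}dy.$$
The kernels are centered and have a uniform exponential moment. By Taylor's formula, the right side equals
$$h^2\int q_n\operatorname{div}(S_nb)-\frac{h^2}2\int\bar q_n\,b'S_nb+O(h^3).$$
Passing to the limit and integrating by parts,
$$\liminf B_n\ge-\int b'\Sigma_j\nabla q-\frac12\int q|b|_j^2.$$
As $b$ tends to $-\nabla q/q$ in $L^2(q\,dx)$, the right side tends to $I_j(q)$. ∎

**Lemma 3.3.** *For either choice of $\mu$ and every regular splitting $p$,*
$$E\,\Phi(p/g)\le\mathcal H(g)+h^2\{I(p)+o(1)\}\qquad(h\to0).$$
*Moreover, the infimum of $I$ over regular splittings is $I^*$.*

*Proof.* Let $v=p/g$. Gibbs' inequality gives $\sum_j\mathcal H(e_j^v)\le-\sum_j\int e_j^v\log p_j$. The resulting bound on $\Phi(v)$ is linear in $\mu$, so
$$E\,\Phi(v)\le\mathcal H(g)+\sum_j\int K_j(z)\int p_j(x)\log\frac{p_j(x)}{p_j(x+hz)}\,dx\,dz.$$
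Put $s=\nabla\log p_j$ and $a=hz$. Since $\int p_js=0$, the inner integral equals
$$\int_0^1\!\!\int\{p_j(x)-p_j(x-\tau a)\}\,a's(x)\,dx\,d\tau=\int_0^1(1-\tau)\int\{a'\nabla p_j(x-\tau a)\}\{a's(x)\}\,dx\,d\tau.$$
The gradient $\nabla p_j$ lies in $L^1((1+|x|)^rdx)$. In that space translation is continuous, and translation by $a$ has norm at most $(1+|a|)^r$. The inner integral is therefore $\frac12h^2z'J(p_j)z+o(h^2)$, and for $h\le1$ it is bounded by $Ch^2(1+|z|)^{r+2}$. Dominated convergence in $z$ proves the first claim.

Now let $p$ be any splitting with $I(p)<\infty$. By convexity, replacing $p_j$ with $(1-\eta)p_j+\eta g/m$ increases $I$ by at most $O(\eta)$. We may thus assume that $v_j=p_j/g\ge\eta/m$. Then
$$I_j(p_j)=\frac12\int g\,\frac{|\nabla v_j+v_j\nabla\log g|_j^2}{v_j},$$
so $\nabla v_j\in L^2(g\,dx)$. On functions with values in $[\eta/m,1]$, this expression is continuous under a.e. convergence together with $L^2(g\,dx)$ convergence of the gradients.

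Replace $v_j$ by $\chi_Rv_j+(1-\chi_R)/m$, where $\chi_R(x)=\chi(x/R)$ is a standard cutoff and $R$ is large, and then mollify. The new weights are smooth, bounded below, and constant outside a compact set. They define regular splittings on which $I$ is arbitrarily close to $I(p)$. ∎

**Lemma 3.4.** *Let $\mu$ be the empirical measure, let $\phi_b$ be the $N(0,b^2\mathrm{Id})$ density with $b\le1$, and put $g_n=\phi_b*\mu$. For all weights $w$,*
$$\sum_j\Big\{\mathcal H(\phi_b*(w_j\mu))+\int w_j\log w_j\,d\mu\Big\}\ge\mathcal H(g_n).\tag{7}$$
*For each $\alpha\in(0,1)$,*
$$\mathcal H(g)-E\,\mathcal H(g_n)\le E\,\mathrm{KL}(g_n|\phi_b*g)\le C_\alpha(nb^d)^{-\alpha}.\tag{8}$$

*Proof.* With $q_j=\phi_b*(w_j\mu)$, Jensen's inequality gives
$$q_j\log(q_j/g_n)\le\phi_b*\{(w_j\log w_j)\mu\}.$$
Integrating and summing over $j$ proves (7).

Let $\bar g=\phi_b*g=Eg_n$. Then $E\,\mathrm{KL}(g_n|\bar g)=\mathcal H(\bar g)-E\,\mathcal H(g_n)$, and $\mathcal H(\bar g)\ge\mathcal H(g)$. This is the first inequality of (8).

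With $\tau=(nb^d)^{-1}$, we have $Eg_n^2\le\bar g^2+\tau\bar g$ at every point $y$. Jensen's inequality under the law tilted by $g_n(y)/\bar g(y)$ gives
$$E\,g_n\log(g_n/\bar g)\le\bar g\log(1+\tau/\bar g)\le\alpha^{-1}\tau^\alpha\bar g^{1-\alpha}.$$
Every moment of $\bar g$ is bounded uniformly in $b\le1$. By Hölder's inequality, so is $\int\bar g^{1-\alpha}$. ∎

*Proof of Theorem 3.1.* Put $w=w^{(t_n-1)}$. We first write $e_j^{(t_n)}$ in the form required by Lemma 3.2.

In case (i), take $g_n=g$, $q_{n,j}=w_jg$ and $k_{n,j}=K_j$. The bound on the characteristic function holds near zero because $\Sigma_j$ is positive definite. It holds elsewhere because $K_j$ is a density.

In case (ii), write $K_j=\phi_\sigma*\nu_j$ with a common $\sigma>0$. Each $\nu_j$ is centered and has an exponential moment. Put $\varepsilon=h^{\delta/(2d)}$ and $b=\varepsilon h$, and for large $n$ take
$$g_n=\phi_b*\mu,\qquad q_{n,j}=\phi_b*(w_j\mu),\qquad k_{n,j}=\phi_{\sqrt{\sigma^2-\varepsilon^2}}*\nu_j.$$
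These kernels satisfy the assumptions of Lemma 3.2. Eventually $nb^d\ge h^{-2-\delta/2}$, so the right side of (8) is $o(h^2)$ when $\alpha$ is close to one. By Pinsker's inequality, $g_n\to g$ in $L^1$ in probability.

In both cases $e_j^{(t_n)}=\bar q_{n,j}$. Define
$$A_n=h^{-2}\sum_j\{\mathcal H(\bar q_{n,j})-\mathcal H(q_{n,j})\}\ge0.$$
We have $\Phi(w)\ge\mathcal H(g_n)+h^2A_n$. This is an equality in case (i), and it follows from (7) in case (ii). Hence
$$E\,\Phi(w)\ge\mathcal H(g)+h^2\{EA_n-o(1)\}.\tag{9}$$

(a) For all weights $v$, we have $D(v|w^{(0)})\le\sum_j\int|\log w_j^{(0)}|\,d\mu$. Lemma 2.1 therefore gives $E\,\Phi(w)\le E\,\Phi(v)+o(h^2)$. Combining this with (9) and Lemma 3.3, we obtain $\limsup EA_n\le I^*$.

Given any subsequence, pass to a further one along which $g_n\to g$ almost surely. On that event, apply Lemma 3.2 to each $j$. It shows that whenever $A_n\to A<\infty$ along a subsequence, a further subsequence of $e^{(t_n)}$ converges to a splitting $p$ with $I(p)\le A$. In particular, $\liminf A_n\ge I^*$ almost surely.

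Bounded convergence now gives $E(I^*-A_n)_+\to0$, and therefore $E|A_n-I^*|\to0$. Along one more subsequence, $A_n\to I^*$ almost surely. By the preceding paragraph, the distance from $e^{(t_n)}$ to $\mathcal P(g)$ tends to zero almost surely along it. Since the first subsequence was arbitrary, (a) follows.

(b) Apply Lemma 2.1 with $v=w^{(0)}$. Lemma 3.3 and (9) give $E\,D(w^{(0)}|w)=O(t_nh^2)\to0$. By Pinsker's inequality, $e_j^{(t_n)}-K_{j,h}*(w_j^{(0)}\mu)\to0$ in $L^1$ in probability.

The last convolution has mean $K_{j,h}*p_j$, which tends to $p_j$ in $L^1$. In case (ii), its pointwise standard deviation is at most $C(nh^d)^{-1/2}(K_{j,h}*g)^{1/2}$, whose integral tends to zero. ∎

## 4 Recovery of the true components

### 4.1 Exact recovery

We begin with the structure of the minimizers.

**Lemma 4.1.** *Let $p,\tilde p\in\mathcal P(g)$.*

*(a) Either $p_j=0$, or $p_j>0$ a.e. and $\log p_j\in H^1_{\rm loc}$.*

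*(b) The functions $p_j$ and $\tilde p_j$ are linearly dependent. Thus the density of each component that survives is uniquely determined.*

*(c) If $\Sigma_i=\Sigma_j$, then $p_i$ and $p_j$ are linearly dependent.*

*(d) If $\Sigma_j-\Sigma_i$ is positive semidefinite and nonzero for some $i$, then $p_j=0$.*

*Proof.* (a) Multiply $p$ by $1-\eta$ and add $\eta g$ to its $j$th entry. This cannot decrease $I$. With $v=p_j/g$, identity (4) therefore gives
$$\frac12\int_{\{v>0\}}\frac{(1-\eta)p_jg}{(1-\eta)p_j+\eta g}\Big|\frac{\nabla v}v\Big|_j^2\le I_j(g)-I^*.$$
By Fatou's lemma, $\int_{\{v>0\}}g|\nabla v/v|^2<\infty$. So the gradients of $\log(v+\tau)$, $0<\tau<1$, are bounded in $L^2$ on every ball.

If $p_j\ne0$, every large ball contains a set of positive measure on which these functions are uniformly bounded. By Poincaré's inequality, they are bounded in $H^1$ of that ball. Now let $\tau\to0$.

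(b) We may assume that both functions are nonzero. The midpoint of $p$ and $\tilde p$ is also a minimizer, so (4) vanishes for $a=p_j$ and $b=\tilde p_j$. By (a), $\log(p_j/\tilde p_j)$ lies in $H^1_{\rm loc}$. Its gradient is zero, so it is constant.

(c), (d) Move all of $p_j$ into component $i$. This lowers $I$ by
$$\{I_i(p_i)+I_i(p_j)-I_i(p_i+p_j)\}+2\int(\nabla\sqrt{p_j})'(\Sigma_j-\Sigma_i)\nabla\sqrt{p_j}.$$
Both terms are nonnegative, so both vanish. The first gives (c), as in (b). The second gives (d), since an $L^2$ function that is constant in some direction is zero. ∎

From now on, the true components $f_j$ in (1) are regular, with scores $s_j=\nabla\log f_j$. The *potential* of the $j$th component is the distribution $V_j$ defined by
$$\langle V_j,q\rangle=\int\Big\{s_j'\Sigma_j\nabla q-\tfrac12q|s_j|_j^2\Big\}.$$
For smooth $f_j$, it is the function
$$V_j=-2\,\frac{\operatorname{div}(\Sigma_j\nabla\sqrt{f_j})}{\sqrt{f_j}}.$$
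The pairing is continuous for the norm $\int(|q|+|\nabla q|)(1+|x|)^{2r}$, and test functions are dense in the corresponding space. By the Cauchy–Schwarz inequality, that space contains the class $\mathcal Q$ of all $q\ge0$ with $\sqrt q\in H^1$ and finite moments of all orders. Completing the square gives
$$I_j(q)=\langle V_j,q\rangle+2\int f_j\,\big|\nabla\sqrt{q/f_j}\big|_j^2,\qquad q\in\mathcal Q.\tag{10}$$
Thus $\sqrt{f_j}$ is the ground state, with energy zero, of the operator $-2\operatorname{div}(\Sigma_j\nabla\,\cdot\,)-V_j$.

**Theorem 4.2.** *Let $f_1,\dots,f_m$ be regular and linearly independent, and put $p^0=(\lambda_1f_1,\dots,\lambda_mf_m)$. In the setting of Theorem 3.1(a), $\|e^{(t_n)}-p^0\|\to0$ in probability if and only if*
$$V_1=\dots=V_m.$$
*Otherwise there is $c>0$ such that $P(\|e^{(t_n)}-p^0\|>c)\to1$.*

*Proof.* Suppose all the potentials equal $V$. By (10), every splitting with $I(p)<\infty$ satisfies
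$$I(p)=\langle V,g\rangle+2\sum_j\int f_j\,\big|\nabla\sqrt{p_j/f_j}\big|_j^2.$$
The sum vanishes exactly when $p_j=c_jf_j$ for all $j$. Linear independence forces $c_j=\lambda_j$, so $\mathcal P(g)=\{p^0\}$.

Conversely, for a test function $\psi$ and small $|\eta|$, (10) gives
$$I_j(\lambda_jf_j+\eta\psi)=\lambda_jI_j(f_j)+\eta\langle V_j,\psi\rangle+O(\eta^2).\tag{11}$$
If $V_i\ne V_j$, choose $\psi$ with $\langle V_j,\psi\rangle<\langle V_i,\psi\rangle$. Moving $\eta\psi$ from component $i$ to component $j$ lowers $I$ for small $\eta>0$. So $p^0$ lies outside the compact set $\mathcal P(g)$. Theorem 3.1(a) completes the proof in both cases. ∎

**Remark 4.** The criterion is very restrictive. Suppose two regular densities $f$ and $\tilde f$ have the same potential for $\Sigma_j$. Applying (10) for each of them at $q=\tilde f$ shows that $f=\tilde f$. Once the kernels and $f_1$ are given, there is therefore at most one choice of $f_2,\dots,f_m$ that meets the criterion.

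### 4.2 Well-separated components

For clustering, it may be enough that the limiting error is small when the components are far apart. Fix regular densities $f_j$ and positive proportions $\lambda_j$. For locations $a=(a_1,\dots,a_m)$, put
$$p_j^a=\lambda_jf_j(\cdot-a_j),\qquad g_a=\sum_jp_j^a.$$
Let $\min_{i\ne j}|a_i-a_j|\to\infty$. We say that the kernels *resolve* the components if
$$\max_{p\in\mathcal P(g_a)}\|p-p^a\|\to0,$$
and that they *fail* if $\liminf\min_{p\in\mathcal P(g_a)}\|p-p^a\|>0$. In these definitions, the limit of Theorem 3.1(a) is taken first and the separation grows afterwards.

The positive half of the next theorem uses a weighted Poincaré inequality. For all $\varphi\in H^1_{\rm loc}\cap L^2(f_j\,dx)$, with $\bar\varphi=\int\varphi f_j$, we require
$$\int(\varphi-\bar\varphi)^2(1+|s_j|^2)f_j\le C\int|\nabla\varphi|^2f_j.\tag{P}$$

**Theorem 4.3.** *Let $f_1,\dots,f_m$ be regular, and put $J_j=J(f_j)$.*

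*(a) If $J_i$ and $J_j$ are proportional for some $i\ne j$, then every choice of kernels fails.*

*(b) Suppose no two of the $J_j$ are proportional and each $f_j$ satisfies (P). Then, for every sufficiently small $\eta>0$, any kernels with*
$$\Sigma_j=\mathrm{Id}-\eta\,J_j/\|J_j\|_F$$
*resolve the components. Here $\|\cdot\|_F$ is the Frobenius norm.*

**Remark 5.** Part (a) covers all univariate mixtures of regular densities. It also covers any pair of components that differ by a translation and a scalar dilation.

Condition (P) follows from the ordinary Poincaré inequality together with
$$\int\varphi^2|s_j|^2f_j\le C\int(\varphi^2+|\nabla\varphi|^2)f_j.$$
The latter is immediate for a bounded score. When $\log f_j$ has a bounded Hessian, it follows by integrating $\varphi^2s_j'\nabla f_j$ by parts. Both inequalities are preserved by taking products and by adding a bounded Lipschitz function to $\log f_j$. Thus (P) holds for normal densities, and for FGM copulas with $|\rho|<1$ and normal or Laplace marginals.

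The proof rests on a criterion for a given set of kernels. Define
$$\gamma_{ij}=\inf\Big\{I_j(q)-\langle V_i,q\rangle:\ q\in\mathcal Q,\ \int q=1\Big\}.$$
This is the least marginal cost of assigning mass from cluster $i$ to kernel $j$. It does not depend on the locations, and $\gamma_{ii}=0$ by (10). By cutoff and mollification, the infimum may be restricted to squares of test functions.

**Lemma 4.4.** *If $\gamma_{ij}>0$ for all $i\ne j$, the kernels resolve the components. If $\gamma_{ij}<0$ or $\Sigma_i=\Sigma_j$ for some $i\ne j$, they fail.*

*Proof.* In the first part, $f_i$, $s_i$ and $V_i$ refer to the translated components. Let $p\in\mathcal P(g_a)$, $\pi_i=p_i^a/g_a$ and $\chi_i=\sqrt{\pi_i}$. Since $\sum_i\chi_i^2=1$, expanding the square gives the localization formula (see [5])
$$\sum_i|\nabla(\chi_iu)|_j^2=|\nabla u|_j^2+u^2\sum_i|\nabla\chi_i|_j^2.$$
We also have
$$\sum_i|\nabla\chi_i|^2=\frac14\sum_{i<k}\pi_i\pi_k|s_i-s_k|^2,\qquad g_a\pi_i\pi_k\le\min(f_i,f_k).$$
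Let $\Lambda$ bound the eigenvalues of all the $\Sigma_j$. Taking $u=\sqrt{p_j}$ and summing over $j$ gives
$$\sum_{i,j}I_j(\pi_ip_j)\le I(p)+\omega_a,\qquad \omega_a=\Lambda\sum_{i\ne k}\int\min(f_i,f_k)|s_i|^2.$$
Here $\omega_a\to0$. Indeed, $f_i|s_i|^2$ has a small integral outside a large ball around $a_i$. Inside that ball, $s_i$ is bounded and the mass of $f_k$ tends to zero.

By definition, $I_j(\pi_ip_j)\ge\langle V_i,\pi_ip_j\rangle+\gamma_{ij}\int\pi_ip_j$. Moreover, $\sum_j\pi_ip_j=p_i^a$ and $\langle V_i,p_i^a\rangle=I_i(p_i^a)$. Since $I(p)\le I(p^a)$, we obtain
$$\sum_{i\ne j}\gamma_{ij}\int\pi_ip_j\le\omega_a.$$
Comparing both $p_j$ and $p_j^a$ with $\pi_jp_j$ now gives
$$\|p-p^a\|\le2\sum_{i\ne j}\int\pi_ip_j\le\frac{2\omega_a}{\min_{i\ne j}\gamma_{ij}}\to0.$$

Next suppose $\gamma_{ij}<0$. Choose the square $\psi$ of a test function with $I_j(\psi)<\langle V_i,\psi\rangle$, and translate it together with cluster $i$. Move a small multiple of $\psi$ from $p_i^a$ to $p_j^a$. Use (11) for component $i$ and subadditivity for component $j$. This shows that $I$ decreases by at least some $c>0$ that does not depend on $a$.

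If minimizers $p$ satisfied $\|p-p^a\|\to0$ along a sequence of locations, each $p_k(\cdot+a_k)$ would converge in $L^1$ to the untranslated $\lambda_kf_k$. Lower semicontinuity would give $\liminf I(p)\ge\sum_k\lambda_kI_k(f_k)=I(p^a)$, a contradiction.

Finally, suppose $\Sigma_i=\Sigma_j$. By Lemma 4.1(c), $\|p-p^a\|\to0$ would force the $L^1$ distance between the translated densities $f_i$ and $f_j$ to tend to zero. That distance tends to $2$. ∎

*Proof of Theorem 4.3.* Fix $i\ne j$ and put $u_0=\sqrt{f_i}$. By (10), $\gamma_{ij}$ is the infimum of the quadratic form
$$Q(u)=2\int f_i|\nabla(u/u_0)|_i^2+2\int\nabla u'(\Sigma_j-\Sigma_i)\nabla u$$
over $u\in H^1$ with $u^2\in\mathcal Q$ and $\int u^2=1$.

(a) Let $J_j=cJ_i$, where necessarily $c>0$. By Lemma 4.4, it suffices to show that $\gamma_{ij}\ge0$ and $\gamma_{ji}\ge0$ together imply $\Sigma_i=\Sigma_j$. Put
$$\kappa=Q(u_0)=\tfrac12\operatorname{tr}\{(\Sigma_j-\Sigma_i)J_i\}.$$
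Then $\gamma_{ij}\le\kappa$, and exchanging the indices gives $\gamma_{ji}\le-c\kappa$. So $\kappa=0$, and the nonnegative form $Q$ vanishes at $u_0$. Its first variation at $u_0$ must vanish too, which means that
$$\int\nabla\zeta'(\Sigma_j-\Sigma_i)\nabla u_0=0$$
for all test functions $\zeta$. Hence $\xi'(\Sigma_j-\Sigma_i)\xi\,\hat u_0(\xi)=0$ a.e. A nonzero quadratic form vanishes only on a null set, so $\Sigma_i=\Sigma_j$.

(b) Put $U_j=J_j/\|J_j\|_F$ and $M=U_i-U_j$, so that $\Sigma_j-\Sigma_i=\eta M$. Since $U_i\ne U_j$,
$$\beta:=\operatorname{tr}(MJ_i)=\tfrac12\|J_i\|_F\,\|U_i-U_j\|_F^2>0.$$
Write $u=\varphi u_0=\bar\varphi u_0+\zeta$ with $\zeta=(\varphi-\bar\varphi)u_0$, and let $G=\int|\nabla\varphi|^2f_i$. We have $\nabla\zeta=u_0\{\nabla\varphi+\frac12(\varphi-\bar\varphi)s_i\}$. Condition (P) therefore gives
$$0\le1-\bar\varphi^2\le CG,\qquad\int|\nabla\zeta|^2\le CG.$$
Also $\int\nabla u_0'M\nabla u_0=\beta/4$, and $\Sigma_i\succeq\mathrm{Id}/2$ for $\eta\le1/2$. Expanding $Q$, we find
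$$Q(u)\ge G+\tfrac12\eta\beta-C_1\eta(\sqrt G+G),$$
where $C_1$ does not depend on $u$ or $\eta$. If $C_1\eta\le1/2$, the right side is at least $\frac12(\eta\beta-C_1^2\eta^2)$ for every $G\ge0$. Thus $\gamma_{ij}>0$ for all $i\ne j$ when $\eta$ is small, and Lemma 4.4 applies. ∎

## 5 Examples

All statements in this section refer to the limit in Theorem 3.1(a). The prescription of [14] uses an initial estimate of $f_j$ as the $j$th kernel. We examine its ideal form, in which $K_j$ is the centered true component, and call these the *oracle kernels*.

### 5.1 Normal components

Let $f_j=N(a_j,C_j)$ be distinct normal densities, which are linearly independent. Then
$$V_j(x)=\operatorname{tr}(\Sigma_jC_j^{-1})-\tfrac12(x-a_j)'B_j(x-a_j),\qquad B_j=C_j^{-1}\Sigma_jC_j^{-1}.$$
By Theorem 4.2, the algorithm is consistent exactly when $a_j$, $B_j$ and $\operatorname{tr}(\Sigma_jC_j^{-1})$ do not depend on $j$. A normal mixture with two different means is therefore not recovered by any kernels, under any labeling.

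For Gaussian copulas with standard normal marginals, the oracle kernels give $B_j=C_j^{-1}$, so the algorithm is inconsistent. Kernels with $\Sigma_j=C_j^2$ make it consistent. In dimension two, this choice has correlation $2\rho_j/(1+\rho_j^2)$ in place of $\rho_j$.

The numbers $\gamma_{ij}$ are also explicit. Put $R=(\Sigma_j^{1/2}B_i\Sigma_j^{1/2})^{1/2}$, and consider the normal density with mean $a_i$ and precision matrix $\Sigma_j^{-1/2}R\,\Sigma_j^{-1/2}$. Its potential for $\Sigma_j$ differs from $V_i$ by a constant. By (10), that constant is
$$\gamma_{ij}=\operatorname{tr}R-\operatorname{tr}(\Sigma_iC_i^{-1}).$$

For the oracle kernels this equals $\sum_k\sqrt{\theta_k}-d$, where the $\theta_k$ are the eigenvalues of $C_i^{-1}C_j$. These kernels fail whenever this number is negative for some pair.

Rescaling removes the problem for non-proportional covariance matrices. Take $\Sigma_j=C_j/(\det C_j)^{1/d}$, the normalization used in fuzzy clustering by Gustafson and Kessel [11]. Then
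$$\gamma_{ij}=(\det C_i)^{-1/d}\Big(\sum_k\sqrt{\theta_k}-d\Big),$$
where the $\theta_k$ are now the eigenvalues of $\Sigma_i^{-1}\Sigma_j$ and have product one. By the arithmetic–geometric mean inequality, $\gamma_{ij}>0$ unless $C_i$ and $C_j$ are proportional. So these kernels resolve every normal mixture that any kernels can resolve. By continuity of $\gamma_{ij}$, sufficiently accurate approximations to the $C_j$ also suffice.

### 5.2 The simulation design of [14]

That design has three equally weighted bivariate components. Each has one normal and one Laplace marginal, joined by an FGM copula with parameter $-0.5$, $0.5$ or $0$, respectively. All three are regular and satisfy (P).

The second and third components have standard deviations $(0.7,1.4)$ and $(1.4,2.8)$. The difference $C_3-C_2$ of their covariance matrices has diagonal entries $1.47$ and $5.88$, and its off-diagonal entry is at most $0.98$ in absolute value. It is therefore positive definite. By Lemma 4.1(d), the population algorithm with oracle kernels and a common bandwidth satisfies
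$$\lambda_3^{(t_n)}\to0,$$
although $\lambda_3=1/3$. This is a statement about long runs at small bandwidths, so it does not contradict the finite runs reported in [14].

With other kernels, the same three components can be resolved. For an FGM density $c$, we have $\partial_u\partial_v\log c=4\rho/c^2$. The off-diagonal entry $-\int f\,\partial_1\partial_2\log f$ of $J(f)$ therefore has the sign of $-\rho$. It is positive, negative and zero for the three components, so Theorem 4.3(b) applies.

### 5.3 A single cluster with independent coordinates

Let $g$ be the standard bivariate normal density. Fit $m=2$ components using normal kernels with unit variances and correlations $\rho$ and $-\rho$, where $0<\rho<1$.

Every splitting $(\theta g,(1-\theta)g)$ has $I=1$. The two potentials of $g$ differ, so (11) shows that $I^*<1$. The entries of any minimizer are thus linearly independent, and Lemma 4.1(b) shows that the minimizer is unique.

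By uniqueness, its entries are even functions and are mirror images under $x_2\mapsto-x_2$. The fitted proportions are therefore both $1/2$. The fitted densities have mean zero, unit variances, and correlations $r$ and $-r$. The Cramér–Rao inequality gives
$$1>I^*\ge\frac{1-\rho r}{1-r^2},$$
which implies $0<r<\rho$. The algorithm thus reports two components with opposite dependence, whose signs come from the kernels.

## 6 Conclusion

Placing a copula in the kernel gives a monotone algorithm. In the regime studied here, however, the kernel affects the set of possible limits only through its covariance matrix. The algorithm estimates a splitting of least Fisher information, and this is the true mixture only when all components share one potential. Under (P), suitable kernels resolve distant components exactly when their Fisher information matrices are pairwise non-proportional.

Several questions remain open. We have not shown that the exponent $d+2$ or the Gaussian factor in Theorem 3.1 is necessary, and we have not treated kernels estimated from the same sample. Our negative results concern the fitted proportions and densities. They do not exclude a useful partition obtained by assigning each observation to its largest weight. Finally, the time scale $t\asymp h^{-2}$ lies between the two parts of Theorem 3.1, and describing it would give a basis for stopping rules.
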